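# Optimal Dimensionality of Box Embeddings for Temporal Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding model for temporal knowledge graphs is fully expressive if it can represent every assignment of truth values to time-stamped facts. For $n$ entities, $m$ relations and $T$ time stamps, the box embedding model BoxTE is known to be fully expressive in dimension $\min(nmT,\,n^2m)$. This bound ignores the number $k$ of embeddings that the model keeps per time stamp. In this paper, we show that for $2\le k\le m\le n^2T$ the least sufficient dimension is
$$\Theta\Big(\min\Big(nmT,\ n^2T,\ \frac{n^2m}{k\log(2m/k)}\Big)\Big),$$
and that for $k=1$ it is $\Theta(\min(nmT,n^2T,n^2m))$. For fixed $k\ge2$, we also find the optimal leading constant of each of the three terms.

## 1 Introduction

A *temporal knowledge graph* (TKG) records facts $r(h,t|\tau)$, each stating that a relation $r$ links the entities $h$ and $t$ at time $\tau$. Such records are rarely complete. *Temporal knowledge graph completion* (TKGC) seeks the missing facts, usually by fitting vector representations to the known ones. A basic question about any such model is how many dimensions it needs to fit arbitrary data.

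Messner, Abboud, and Ceylan (2022) introduced the model BoxTE and proved that it fits every TKG in dimension $\min(nmT,n^2m)$. The distinctive feature of BoxTE is that each time stamp has $k$ embeddings, which each relation mixes in its own way. However, their proof uses only $k=1$, and they give no lower bound. It therefore remained open whether the bound is optimal, and how much the mixing adds to the capacity of the model.

In this paper, we answer both questions. We first give new constructions, which never use more dimensions than the known ones and can use fewer by an unbounded factor. We then prove lower bounds that match them up to absolute constants. For instance, when $n=m=T$, the known bound is $n^3$, whereas the optimal dimension is $\Theta(n^3)$ for $k=1$, $\Theta(n^3/\log n)$ for $k=2$, and $\Theta(n^2)$ for $k=n$. Finally, for fixed $k\ge2$, we show that our constructions are optimal up to a factor $1+o(1)$ when one of $n,m,T$ dominates the other two.

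## 2 Temporal Knowledge Graphs and Expressiveness

We fix finite sets $\mathbf E$ of entities, $\mathbf R$ of relations and $\mathbf T$ of time stamps, of sizes $n\ge2$, $m\ge1$ and $T\ge2$. We write the fact $r(h,t|\tau)$ as $(h,t,r,\tau)$, and call $h$ its *head*, $t$ its *tail*, $(h,t)$ its *pair* and $(r,\tau)$ its *slice*. The set $\Omega$ of all facts has size $N=n^2mT$. We write $\log$ for $\log_2$ and $[s]$ for $\{1,\dots,s\}$.

A model is *fully expressive* if it can separate any two disjoint sets of facts, classifying one as true and the other as false. Equivalently, every $F\subseteq\Omega$ is the set of false facts of some configuration.

## 3 Related Work

**Expressiveness of embedding models.** The static model BoxE is fully expressive on binary facts in dimension $nm$ (Abboud et al. 2020). Its temporal extension by Messner, Abboud, and Ceylan (2022) is the closest work to ours, and we know of no later improvement of their bound. Tucker-type temporal models are fully expressive with shorter vectors, but the proof stores the whole truth table in a core tensor (Shao et al. 2020). Badreddine, van Krieken, and Serafini (2026) prove dimension lower bounds for models with a linear output layer, a class that does not include BoxTE.

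**Unions of half-spaces.** Unions of $p$ half-spaces in $\mathbb R^k$ have VC dimension $\Theta(kp\log p)$ for $k\ge4$, but only $O(p)$ for $k\le3$ (see Csikós, Mustafa, and Kupavskii 2019). For $k\ge5$, this gives another route to the order of our logarithmic upper bound. Our construction works from $k=2$ and attains the optimal constant. Its use of tabulated subsets of groups of logarithmic size goes back to Lupanov (1956).

**Dimension lower bounds.** Our sparse hard instances adapt the matching example for boxicity (Roberts 1969). Random instances were used for order dimension by Erdős, Kierstead, and Trotter (1991), and counting sign patterns to bound a dimension follows Alon, Frankl, and Rödl (1985). We also use the argument of Chow (1961) that a threshold function is determined by its marginals.

## 4 The Temporal Box Embedding Model

**Representation.** A $d$-dimensional BoxTE configuration gives each entity $v$ a base position $\boldsymbol e_v$ and a bump $\boldsymbol b_v$ in $\mathbb R^d$. Each time stamp $\tau$ has a matrix $\mathbf K^\tau\in\mathbb R^{k\times d}$. Each relation $r$ has a vector $\alpha_r\in\mathbb R^k$ and two closed axis-parallel boxes, its head box and its tail box. The fact $(h,t,r,\tau)$ is true when $\boldsymbol e_h+\boldsymbol b_t+\alpha_r\mathbf K^\tau$ lies in the head box of $r$ and $\boldsymbol e_t+\boldsymbol b_h+\alpha_r\mathbf K^\tau$ lies in its tail box.

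We write $D_k$ for the least $d$ at which BoxTE is fully expressive under this criterion, which is the one used in the original theorem.

**Coordinates and cuts.** In a single coordinate, let $x_v,y_v$ be the entries of $\boldsymbol e_v,\boldsymbol b_v$, and let $z_\tau\in\mathbb R^k$ be the column of $\mathbf K^\tau$. A fact has the *head value* $x_h+y_t+\langle\alpha_r,z_\tau\rangle$ and the *tail value* $x_t+y_h+\langle\alpha_r,z_\tau\rangle$. The coordinate *rejects* the fact if either value is outside the corresponding interval of $r$. A fact is false exactly when some coordinate rejects it. Different coordinates share only the family $\alpha=(\alpha_r)$.

A *cut over* $\alpha$ is a set of the form
$$\{(h,t,r,\tau):\ x_h+y_t+\langle\alpha_r,z_\tau\rangle>u_r\},$$
with arbitrary $x_h,y_t,u_r\in\mathbb R$ and $z_\tau\in\mathbb R^k$.

**Example 4.1.** Let $k=2$, and split the relations into three groups whose vectors $\alpha_r$ are unit vectors $\omega_1,\omega_2,\omega_3$ at mutual angles of $120^\circ$. Put $u_r=0$ on a set $P\subseteq\mathbf R$ and $u_r=1$ elsewhere. At a pair with $x_h+y_t=0$, the choice $z_\tau=\omega_j$ makes the cut contain exactly the relations of $P$ in group $j$. Thus the boxes store one subset of each group, and every time stamp selects which subset to use.

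## 5 Model Properties

We now state our results and outline the arguments. Complete proofs are in the appendix.

### 5.1 Full expressiveness in fewer dimensions

**Theorem 5.1.** *For every $k\ge1$,*
$$D_k\le\min\Big(n\Big\lceil\frac{mT}2\Big\rceil+n\min(m,T),\ \Big\lceil\frac{n(n+3)T}4\Big\rceil,\ n^2\Big\lceil\frac mk\Big\rceil\Big).$$
*Moreover, there is a function $\Delta(\mu)=(1+o(1))\,\mu/\log\mu$ such that, for every $k\ge2$,*
$$D_k\le n^2\,\Delta\big(\lceil m/\lfloor k/2\rfloor\rceil\big).$$

The first term is at most $nmT$ and the third is at most $n^2m$, so the theorem implies the earlier bound. The first two terms come from using several faces of the boxes in one coordinate. The last bound develops Example 4.1, with a matching argument that lets every time stamp find all the subsets it needs.

### 5.2 The optimal order

**Theorem 5.2.** *With absolute implied constants,*
$$D_1=\Theta\big(\min(nmT,\ n^2T,\ n^2m)\big),$$
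*and, whenever $2\le k\le m\le n^2T$,*
$$D_k=\Theta\Big(\min\Big(nmT,\ n^2T,\ \frac{n^2m}{k\log(2m/k)}\Big)\Big).$$

Larger $k$ adds nothing: the $\alpha_r$ span at most $m$ dimensions, so $D_k=D_m$ for $k\ge m$. The condition $m\le n^2T$ says that there are no more relations than possible facts per relation. The formula fails for some $k$ if this condition is relaxed by an unbounded factor (Remark B.4).

A direct count of configurations loses a logarithmic factor. We instead show that cuts inside a random set of false facts are small. The difficulty is that $\alpha$ depends on the data and can be tuned to make some cuts large. We peel these cuts off one at a time. Since they all share $\alpha$, the peeling removes at most a quarter of $\Omega$.

### 5.3 The optimal constants

**Theorem 5.3.** *Fix $k\ge2$, and let $n,m,T\to\infty$ with $m\le n^2T$. Suppose that the ratio of the largest of $n,m,T$ to the second largest grows faster than $\log^3N$. Then*
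$$D_k=(1+o(1))\min\Big(\frac{nmT}2,\ \frac{n^2T}4,\ \frac{n^2m}{\lfloor k/2\rfloor\log m}\Big).$$

The three terms are the minimum when $n$, $m$ and $T$, respectively, is the largest size. Hence none of the three constants can be lowered. The floor is also necessary: in this setting, $k=3$ is asymptotically no better than $k=2$.

## 6 Bounds on the Benchmarks

Table 1 evaluates the explicit bound of Theorem 5.1 on the vocabularies used by Messner, Abboud, and Ceylan (2022), all of which satisfy $m\le n^2T$. These are worst-case guarantees over all TKGs on each vocabulary. They do not estimate the dimension needed for the datasets themselves.

| Vocabulary | $n$ | $m$ | $T$ | Earlier bound | Theorem 5.1, $k=5$ |
|---|---|---|---|---|---|
| ICEWS14 | 7,128 | 230 | 365 | $5.98\cdot10^8$ | $3.01\cdot10^8$ |
| ICEWS05-15 | 10,488 | 251 | 4,017 | $1.06\cdot10^{10}$ | $5.29\cdot10^9$ |
| GDELT | 500 | 20 | 366 | $3.66\cdot10^6$ | $1.00\cdot10^6$ |

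*Table 1: Dimensions sufficient for full expressiveness.*

## 7 Summary and Outlook

We determined the order of the dimension at which BoxTE becomes fully expressive, for every $k$ and every vocabulary with $m\le n^2T$. For fixed $k\ge2$, we also found the leading constant when one size dominates. Two questions remain open: the leading constant when two of the three terms are comparable, and the order for all $k$ when $m$ greatly exceeds $n^2T$.

## A Proof of Theorem 5.1

We first relate coordinates to cuts, and then prove the four bounds in Lemmas A.2–A.5. Call $F\subseteq\Omega$ *oriented* if there are no entities $h,t$, equal or not, such that both $(h,t)$ and $(t,h)$ are pairs of facts in $F$.

**Lemma A.1.** *Every cut over $\alpha$ is the set rejected by some coordinate using $\alpha$. Conversely, the false set $F$ of a $d$-dimensional configuration is a union of $4d$ cuts over its $\alpha$. If $F$ is oriented, then at most $2d$ of these cuts are nonempty.*

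*Proof.* Given a cut, let $u_r$ be the upper end of the head interval of $r$, and place the other three ends so far out that they reject nothing. Conversely, in each coordinate, the facts violating a given one of the four ends form a cut. For lower ends we negate all parameters except $\alpha$, and for tail intervals we exchange $x$ and $y$.

Let $v$ maximize $x$ and let $w$ maximize $y$. If the upper head cut is nonempty, it contains a fact with pair $(v,w)$. If the upper tail cut is nonempty, it contains a fact with pair $(w,v)$. For oriented $F$, one of them is therefore empty. The same holds for the lower ends, using minimizers. ∎

In the next two lemmas, every $\alpha_r$ is the first unit vector, so we treat $z_\tau$ as a number. Every product $H\times H'\times R'\times T'$ is then a cut: take $x,y,z$ to be the indicators of $H,H',T'$, with $u_r=2$ on $R'$ and $u_r=3$ elsewhere. The facts of $F$ of the form $(v,v,r,\tau)$ split into $nm$ products by fixing $(v,r)$, or into $nT$ products by fixing $(v,\tau)$. They thus cost $n\min(m,T)$ coordinates, and it remains to reject the facts of $F$ with $h\ne t$.

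**Lemma A.2.** $D_k\le n\lceil mT/2\rceil+n\min(m,T)$.

*Proof.* List the slices lexicographically. As $T\ge2$, consecutive slices have different time stamps. We can therefore cover the slices by $\lceil mT/2\rceil$ couples $(r,\tau),(r',\tau')$ with $\tau\ne\tau'$. For each couple and each entity $v$, define a coordinate by:

- $x_v=1$, and $x_h=-1$ if $h\ne v$ and $(h,v,r',\tau')\in F$;
- $y_v=-1$, and $y_t=1$ if $t\ne v$ and $(v,t,r,\tau)\in F$;
- $z_\tau=1$ and $z_{\tau'}=-1$.

All other entries are $0$. All intervals are $[-3,3]$, except that the head interval of $r$ has upper end $2$ and the head interval of $r'$ has lower end $-2$.

A head value is $3$ only if all three summands are $1$, and $-3$ only if all are $-1$. So this coordinate rejects exactly the facts of $F$ of the form $(v,t,r,\tau)$ with $t\ne v$, or $(h,v,r',\tau')$ with $h\ne v$. As $v$ varies, both slices are handled. ∎

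**Lemma A.3.** $D_k\le\lceil n(n+3)T/4\rceil$.

*Proof.* As above, cover the $\binom n2T$ items $(\{h,t\},\tau)$ with $h\ne t$ by $\lceil n(n-1)T/4\rceil$ couples $(\{h,t\},\tau),(\{h',t'\},\tau')$ with $\tau\ne\tau'$. Exchanging $h'$ and $t'$ if necessary, we have $h\ne h'$ and $t\ne t'$. Set $x_h=y_t=z_\tau=1$ and $x_{h'}=y_{t'}=z_{\tau'}=-1$, with all other entries $0$.

For each $r$, the head value is $3$ only at $(h,t,r,\tau)$ and $-3$ only at $(h',t',r,\tau')$. The tail value is $3$ only at $(t,h,r,\tau)$ and $-3$ only at $(t',h',r,\tau')$. Start from intervals $[-3,3]$, and move an end inwards by $1$ exactly when its fact is in $F$. Adding at most $nT$ coordinates for the facts with $h=t$ gives the bound. ∎

The next two lemmas treat each pair $(h,t)$ separately. Suppose that $\langle\alpha_r,z_\tau\rangle\le1$ and $u_r\ge0$ for all $r,\tau$. Setting $x_h=y_t=0$, and all other entries of $x,y$ to $-1$, shows that
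$$\{(h,t)\}\times\{(r,\tau):\langle\alpha_r,z_\tau\rangle>u_r\}\tag{1}$$
is a cut.

**Lemma A.4.** $D_k\le n^2\lceil m/k\rceil$.

*Proof.* Split $\mathbf R$ into $\lceil m/k\rceil$ groups of size at most $k$. Within each group, let the $\alpha_r$ be distinct standard basis vectors. For a pair $(h,t)$ and a group, let $z_\tau$ be the sum of the $\alpha_r$ over those $r$ in the group with $(h,t,r,\tau)\in F$. Put $u_r=0$ in the group and $u_r=1$ outside it. Then (1) consists of the facts of $F$ with this pair and this group. ∎

**Lemma A.5.** *There is a function $\Delta(\mu)=(1+o(1))\mu/\log\mu$ such that $D_k\le n^2\Delta(\mu)$ for $k\ge2$, where $\kappa=\lfloor k/2\rfloor$ and $\mu=\lceil m/\kappa\rceil$.*

*Proof.* For $\mu$ below a suitable absolute constant, put $\Delta(\mu)=\mu$ and use Lemma A.4. Otherwise, put
$$\ell=\lfloor\log\mu-3\log\log\mu\rfloor,\quad q=2^\ell,\quad g=\lceil\mu/\ell\rceil,\quad\Delta=g+\lceil3q\ln\mu\rceil.$$
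Then $\Delta=(1+o(1))\mu/\log\mu$, and $g,q,\Delta\le\mu$.

**Step 1: a table of subsets.** We claim that there are sets $P_{ij}\subseteq[\ell]$, for rows $i\in[\Delta]$ and columns $j\in[g]$, with the following property. For all $Y_1,\dots,Y_g\subseteq[\ell]$, some injection $\iota:[g]\to[\Delta]$ satisfies $P_{\iota(j),j}=Y_j$ for every $j$.

Choose the $P_{ij}$ independently and uniformly. If the property fails, then Hall's theorem gives $s\ge1$ columns, sets $Y_j$ for them, and $s-1$ rows, such that $P_{ij}\ne Y_j$ in these columns for every other row $i$. The probability of this is at most
$$\sum_{s=1}^g(gq)^s\Delta^{s-1}(1-1/q)^{s(\Delta-g)}\le\frac1\Delta\sum_{s=1}^g\big(gq\Delta\mu^{-3}\big)^s\le\frac g\Delta<1.$$

**Step 2: the vectors $\alpha_r$.** Label the relations by distinct triples $(c,j,a)\in[\kappa]\times[g]\times[\ell]$. Take distinct unit vectors $\omega_1,\dots,\omega_g\in\mathbb R^2$, and $\theta\in[0,1)$ with $\langle\omega_j,\omega_{j'}\rangle\le\theta$ for $j\ne j'$. Fix $\kappa$ orthogonal planes in $\mathbb R^k$, and let $\alpha_{(c,j,a)}$ be the copy of $\omega_j$ in plane $c$.

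**Step 3: the cuts.** Fix a pair $(h,t)$. For each $\tau$ and $c$, apply Step 1 to the sets $Y_j=\{a:(h,t,(c,j,a),\tau)\in F\}$, obtaining an injection $\iota_{\tau,c}$. For each row $i$, define a cut (1) as follows:

- $u_{(c,j,a)}=\theta$ if $a\in P_{ij}$, and $u_{(c,j,a)}=1$ otherwise;
- the component of $z_\tau$ in plane $c$ is $\omega_j$ if $\iota_{\tau,c}(j)=i$, and is $0$ if there is no such $j$.

For $r=(c,j,a)$, we have $\langle\alpha_r,z_\tau\rangle>u_r$ exactly when $\iota_{\tau,c}(j)=i$ and $a\in P_{ij}=Y_j$. The union of these $\Delta$ cuts is thus the set of facts of $F$ with pair $(h,t)$. ∎

## B Proof of Theorem 5.2

Theorem 5.1 gives $D_k\le\min(nmT,n^2T,n^2m)$. For $2\le k\le m$, we have $2m/k\le\mu\le4m/k$ in Lemma A.5, so also $D_k=O(n^2m/(k\log(2m/k)))$. The lower bounds follow from the next two lemmas.

**Lemma B.1.** *We have $D_1\ge N/(8\max(n,m,T))$, and $D_k\ge n\min(n,mT)/4$ for every $k$.*

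**Lemma B.2.** *Let $k\le m\le n^2T$, $L=\log(2m/k)$ and $Q=n+m+kLT$. Then $D_k\ge cN/Q$ for an absolute constant $c>0$.*

We use the following form of a theorem of Warren (1968); see Goldberg and Jerrum (1995).

**(W)** A list of $M$ real polynomials of degree at most $\delta$ in $V$ variables has at most $(8e\delta\max(1,M/V))^V$ sign patterns in $\{-,0,+\}^M$.

### B.1 Proof of Lemma B.1

Suppose that no two facts of $F$ differ only in the head or only in the tail. A cut is closed under replacing a head by a fixed maximizer of $x$, and a tail by a fixed maximizer of $y$. Hence all facts of a cut $S\subseteq F$ have the same pair.

For the first bound, number each of $\mathbf E,\mathbf R,\mathbf T$ consecutively, and let $M=\max(n,m,T)$. Let $F$ be a largest class of facts on which $h+t+r+\tau$ is constant modulo $M$. Then $|F|\ge N/M$, and no two facts of $F$ differ in only one position.

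For $k=1$, a cut is also closed under replacing $\tau$ by a fixed maximizer of $z$ when $\alpha_r\ge0$, and by a fixed minimizer when $\alpha_r<0$. So a cut $S\subseteq F$ has one pair and at most two time stamps, which gives $|S|\le2$. Lemma A.1 yields $8D_1\ge N/M$.

For the second bound, identify $\mathbf E$ with $\mathbb Z_n$, and take $s=\min(n,mT)$ distinct slices $\sigma_1,\dots,\sigma_s$. Let $F=\{(h,h+j,\sigma_j):h\in\mathbb Z_n,\ j\in[s]\}$. Each fact of $F$ is determined by its pair, so a cut inside $F$ has at most one element. Thus $4D_k\ge ns$. ∎

### B.2 Proof of Lemma B.2

If $m<96kL$, then $N/Q\le\min(nmT,96n^2)$, and Lemma B.1 suffices. Otherwise, put
$$B=\Big\lfloor\min\Big(T,\frac m{96kL}\Big)\Big\rfloor\ge1,$$
and split $\mathbf T$ into $\lceil T/B\rceil$ *blocks* of size at most $B$. The number of combinations of a relation and a block is
$$J=m\lceil T/B\rceil\le4\max(m,96kLT)\le384Q.$$
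Put $W=6kLT+7n+21J+2$, so that $W=O(Q)$.

A *strand* is a set $\{(h,t,r)\}\times I$, where $I$ is a block. Given cuts $S_1,\dots,S_G$ over a common but arbitrary $\alpha$, let $X_1=\Omega$ and $A_i=S_i\cap X_i$, and obtain $X_{i+1}$ from $X_i$ by deleting every strand that meets $A_i$. We call $(A_1,\dots,A_G)$ a *peeling* of length $G$ and weight $w=\sum_i|A_i|$. The sets $A_i$ are pairwise disjoint.

**Claim B.3.** *The sum of $2^{-w/2}$ over all peelings of length $G$ is at most $2^{6kLm+G(W-2)}$.*

*Proof.* **Step 1: types.** Let $z^i_\tau$ be the time vectors of $S_i$. The *type* of the parameters is the list of signs of $\langle\alpha_r,z^i_\tau-z^i_{\tau'}\rangle$, over all $i$, all $r$, and all $\tau,\tau'$ in a common block. These are at most $GmTB$ quadratic polynomials in $V=km+GkT$ variables, and $GmTB/V\le mB/k\le(m/k)^2$. By (W), the number of types is at most
$$\big(16e(m/k)^2\big)^V\le2^{6L(km+GkT)}.\tag{2}$$

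**Step 2: marginals.** Fix a type and $A_1,\dots,A_{i-1}$, and hence $X_i$. The *marginals* of a set of facts are its numbers of facts with each head, with each tail, and with each slice. We show that they determine $A_i$.

Let $\varphi=x_h+y_t+\langle\alpha_r,z_\tau\rangle-u_r$ be the function defining $S_i$, and let $A'\subseteq X_i$ have the same marginals as $A_i$. Then $\varphi$ has the same sum over $A_i$ and over $A'$, hence also over $A_i\setminus A'$ and over $A'\setminus A_i$. It is positive on the former difference and nonpositive on the latter. So $A_i\subseteq A'$, and since the sizes agree, $A_i=A'$.

**Step 3: summation.** Fix a relation $r$ and a block. The type orders the block by decreasing $\langle\alpha_r,z^i_\tau\rangle$, with ties broken by index. Because $X_i$ is a union of strands, the slice marginals of $A_i$ are nonincreasing along this order. All slice marginals are therefore specified by $J$ integer partitions.

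Each of the three families of marginals sums to $|A_i|$. With $\rho=2^{-1/6}$ we have $2^{-|A_i|/2}=\rho^{3|A_i|}$, so
$$\sum_{A_i}2^{-|A_i|/2}\le(1-\rho)^{-2n}\prod_{j\ge1}(1-\rho^j)^{-J}\le2^{7n+21J}.$$
Here we used $(1-\rho)^{-2}<2^7$ and
$$\ln\prod_{j\ge1}(1-\rho^j)^{-1}=\sum_{a\ge1}\frac1{a(\rho^{-a}-1)}\le\frac{\pi^2}{6\ln(1/\rho)}<21\ln2.$$
Applying this for $i=G,\dots,1$ and multiplying by (2) proves the claim. ∎

**The hard instance.** Include each fact in $F$ independently with probability $1/2$. A peeling of weight $w$ lies inside $F$ with probability $2^{-w}$. By the claim, the probability that $F$ contains a peeling of length $G$ and weight at least $12kLm+2GW$ is at most
$$2^{-6kLm-GW}\cdot2^{6kLm+G(W-2)}=4^{-G}.$$
These bounds sum to $1/3$ over $G\ge1$, while $|F|\ge N/2$ has probability at least $1/2$. We can thus fix $F$ with $|F|\ge N/2$ such that every peeling inside $F$ satisfies
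$$w<12kLm+2GW.\tag{3}$$

**Covering the instance.** By Lemma A.1, $F$ is a union of $4D_k$ cuts over one $\alpha$. Build a peeling greedily: while one of these cuts has at least $4W$ facts in the current set $X$, append it. The process stops, as $X$ shrinks at each step.

The resulting peeling has $w\ge4GW$, so (3) gives $w<24kLm$. The number of deleted facts is at most $wB\le m^2/4\le N/4$, where the last step uses $m\le n^2T$. Hence at least $N/4$ facts of $F$ remain in $X$, and each cut contains fewer than $4W$ of them. Therefore $D_k\ge N/(64W)$, which proves the lemma. ∎

**Remark B.4.** If $k=n^2T$, then $D_k\le n^2$ for every $m$. Indeed, index the entries of $\mathbb R^k$ by triples $(h,t,\tau)$, and let $\alpha_r$ be the indicator vector of the false facts of $r$. For each pair $(h,t)$, use (1) with $u_r=0$ and with $z_\tau$ the basis vector of $(h,t,\tau)$. For this $k$, the formula of Theorem 5.2 therefore fails when $T\to\infty$ and $m/(n^2T)\to\infty$.

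## C Proof of Theorem 5.3

The upper bound follows from Theorem 5.1. For the lower bound, we distinguish which size is largest. Implied constants may depend on $k$, and $\kappa=\lfloor k/2\rfloor$.

### C.1 Many entities

Here $(m+T)\log^3N=o(n)$. We show that $2D_k>(1-\varepsilon)nmT$ eventually, for each fixed $\varepsilon\in(0,1)$. Let $p\le1/10$ be a positive constant chosen below, and let $\lambda=\ln n$.

Take a uniformly random tournament on $\mathbf E$. Put each fact whose pair is an arc into $F$ independently with probability $p$. Then $F$ is oriented, and any $s$ given facts lie in $F$ with probability at most $p^s$. With probability $1-o(1)$, the following three properties hold.

**(P1)** *For all $H,H'\subseteq\mathbf E$ and every slice $\sigma$, the set $H\times H'\times\{\sigma\}$ contains at least $p|H||H'|/2-2n^{3/2}$ facts of $F$.*

The count is a sum of $\binom n2$ independent indicators, one per unordered pair, with mean at least $p|H||H'|/2-n$. By Hoeffding's inequality, it falls $n^{3/2}$ below its mean with probability at most $e^{-4n}$. There are at most $4^nn^2$ choices of $H,H',\sigma$.

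**(P2)** *If $F$ contains a product of $a$ heads, $b$ tails and $c$ slices, with $a\ge8\lambda$ and $b,c\ge1$, then $a\le en(ep)^{bc}$. The same holds with heads and tails exchanged.*

For a violating triple $(a,b,c)$, the expected number of such products is at most
$$(en/a)^an^{b+2c}p^{abc}\le e^{-abc}n^{3bc}\le n^{-5}.$$
There are at most $n^4$ triples.

**(P3)** *For some $\gamma=O((m+T)\lambda)$, no cut inside $F$ has more than $\gamma$ facts with the same pair.*

At a fixed pair, the slices of a cut form a set $\{(r,\tau):\langle\alpha_r,z_\tau\rangle>u'_r\}$. By (W), with $\alpha,z,u'$ all variable, there are $2^{O((m+T)\lambda)}$ such sets. A union bound over these sets and the $n^2$ pairs gives (P3).

Fix $F$ with these properties, and let $S\subseteq F$ be a nonempty cut. Sort heads by decreasing $x_h$, tails by decreasing $y_t$, and slices by decreasing $\langle\alpha_r,z_\tau\rangle-u_r$. If $S$ contains the fact at position $(a,b,c)$, then it contains all of $[a]\times[b]\times[c]$. The *cross* of $S$ consists of all positions $(a,1,1)$ and $(1,b,1)$. It is one row and one column of a single slice.

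Consider the facts of $S$ outside its cross. Those with $a\ge8\lambda$ have $bc\ge2$, so by (P2) their number is at most $en\sum_{j\ge2}j(ep)^j$. The same bound holds for those with $b\ge8\lambda$. By (P3), at most $64\lambda^2\gamma=o(n)$ others remain. Thus, for large $n$, the cut has at most $Cp^2n$ facts outside its cross, where $C$ is an absolute constant.

Suppose that $2D_k\le(1-\varepsilon)nmT$. By Lemma A.1, $F$ is a union of at most $(1-\varepsilon)nmT$ nonempty cuts. Let $j_\sigma$ of them have their cross in slice $\sigma$. These crosses avoid a product of $n_\sigma$ heads and $n_\sigma$ tails in that slice, where $n_\sigma=\max(n-j_\sigma,0)$. The average of the $n_\sigma$ is at least $\varepsilon n$, so $\sum_\sigma n_\sigma^2\ge\varepsilon^2N$.

By (P1), at least $(p\varepsilon^2/2-o(1))N$ facts of $F$ lie outside all crosses. The cuts contain at most $Cp^2N$ of them. Choosing $p<\varepsilon^2/(2C)$ gives a contradiction. ∎

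### C.2 Many relations

Here $(n+T)\log N=o(m)$. Put $M=n^2T$ and $d=D_k\le M$. Fix $\varepsilon\in(0,1/2)$, and let $s=\lceil\varepsilon M\rceil$. There are $\binom Ms^m$ sets $F$ with exactly $s$ facts for each relation. Each is a union of $4d$ cuts over a common $\alpha$.

For each cut and each $r$, order the triples $(h,t,\tau)$ by decreasing $x_h+y_t+\langle\alpha_r,z_\tau\rangle$, with ties broken by index. All these orders are determined by the signs of at most $4dmM^2$ quadratic polynomials in $V=km+4d(2n+kT)$ variables. As $m\le M$, we have $\log N=o(M)$, and hence $V\log N=o(N)$. By (W), there are $2^{o(N)}$ systems of orders.

Given the orders, the false facts of $r$ form a union of $4d$ initial segments. This union is determined by the number of new elements that each successive segment contributes, and these numbers sum to $s$. Hence
$$\binom Ms^m\le2^{o(N)}\binom{4d+s-1}s^m,\qquad\text{so}\qquad\Big(\frac{M-s}{4d+s}\Big)^{sm}\le2^{o(N)}.$$
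Since $sm\ge\varepsilon N$, we get $4d\ge(1-2\varepsilon-o(1))M$. As $\varepsilon$ is arbitrary, $D_k\ge(1-o(1))n^2T/4$. ∎

### C.3 Many time stamps

We use two further published results.

**(O)** The signs of all minors of a real matrix $A$ determine the set of sign vectors of $Av$, as $v$ varies. This is the fact that a chirotope determines the covectors of its oriented matroid (Björner et al. 1999, Chapter 3).

**(CS)** For $s\ge1$, a set of $\nu$ points in general position in $\mathbb R^k$ has $O(\nu^\kappa s^{k-\kappa})$ subsets of size at most $s$ that can be strictly cut off by a hyperplane (Clarkson and Shor 1989).

We need (CS) in dual form. Given $\nu$ inequalities $\langle a,z\rangle>c$, there are $O(\nu^\kappa s^{k-\kappa})$ sets of size at most $s$ that occur as the set of inequalities satisfied by some $z\in\mathbb R^k$.

To see this, choose a witness $z$ for each such set. Increase the constants $c$ slightly, so that the sets are unchanged and no witness gives equality. Translate one witness to the origin, so that every $c\ne0$. Another witness $z$ differs from the origin on an inequality exactly when $\langle a/c,z\rangle>1$, and this happens for at most $2s$ inequalities. Now apply (CS) to a small perturbation of the points $a/c$.

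In the present case, $(n+m)\log N=o(T)$. Put $M=n^2m$, $d=D_k$ and $\eta=M/d$. Theorem 5.1 gives $\eta\to\infty$.

**Step 1: fixing the static parameters.** Apart from its time embeddings, a configuration has $V=km+d(2n+4m)$ parameters. Once they are fixed, coordinate $i$ rejects a triple $(h,t,r)$ at time $\tau$ exactly when $z_\tau$ satisfies one of four inequalities $\langle a,z\rangle>c$. Here $a=\pm\alpha_r$, and $c$ is linear in the static parameters. Let $\mathcal S_i$ be the family of sets of triples rejected by coordinate $i$, as $z$ ranges over $\mathbb R^k$.

Form the matrix with the $4M$ rows $(a,-c)$ and the row $(0,\dots,0,1)$. By (O), the signs of its minors determine $\mathcal S_i$. Over all $i$, these are $N^{O(1)}$ polynomials of degree at most $k+1$ in the static parameters. By (W), the number of tuples $(\mathcal S_1,\dots,\mathcal S_d)$ is at most $2^{O(V\log N)}=2^{o(N)}$.

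Let $U$ be the largest number of distinct unions $S_1\cup\dots\cup S_d$, with $S_i\in\mathcal S_i$, that arise from one tuple. At each time stamp, the false triples form such a union. Full expressiveness gives $2^N\le2^{o(N)}U^T$, and so
$$\log U\ge(1-o(1))M.\tag{4}$$

**Step 2: one coordinate.** We claim that, for every set $X$ of triples and every $s\ge0$, at most $Cm^\kappa(s+1)^k$ sets of size $s$ have the form $S\cap X$ with $S\in\mathcal S_i$. Here $C$ depends only on $k$.

This is clear for $s=0$, so let $s\ge1$. For a fixed relation and a fixed one of its four interval ends, the inequalities of the triples in $X$ have the same vector $a$. Sort them by increasing $c$. A point $z$ satisfies an initial segment of this list. If $z$ rejects exactly $s$ triples of $X$, then the segment has length at most $s$.

We may therefore keep only the first $s$ inequalities of each list, at most $4ms$ in all. The point $z$ satisfies at most $4s$ of them, and these determine $S\cap X$. The dual form of (CS) proves the claim.

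**Step 3: all coordinates.** A union is determined by its successive new parts $S_i\setminus(S_1\cup\dots\cup S_{i-1})$, whose sizes $s_i$ sum to at most $M$. By Step 2 and the inequality of arithmetic and geometric means,
$$U\le\sum_{s_1+\dots+s_d\le M}\ \prod_{i=1}^dCm^\kappa(s_i+1)^k\le\binom{M+d}d\big(Cm^\kappa(1+\eta)^k\big)^d\le\big(eCm^\kappa(1+\eta)^{k+1}\big)^d.$$
Together with (4), this gives
$$(1-o(1))\eta\le\kappa\log m+(k+1)\log(1+\eta)+O(1).$$
Since $\eta\to\infty$, we obtain $\eta\le(1+o(1))\kappa\log m$. That is, $D_k\ge(1-o(1))\,n^2m/(\kappa\log m)$, which completes the proof of Theorem 5.3. ∎
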